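# Does the Crowd Still Forget?

Claude

*Autonomous unpublished manuscript*

## Accountability under Graded Sequential Review

**Abstract.** Ye (2026) shows that a chain of Bayesian reviewers, each seeing only the preceding yes-or-no recommendation, can erase an analyst's hidden effort from the final outcome. This paper asks how far that result extends when reviewers report on a finite scale of grades. The state is binary, and private log-likelihood ratios are atomless with a bounded interval as support. Unless some grade is exactly as wide in log-odds as that interval, effort can be erased only if reviewers use at most two grades. If they use more, one finite wage cap sustains effort at every horizon. A four-grade example shows that the exception on width cannot be removed. In Ye's symmetric benchmark, with a regular signal density and a contestable first report, we also find the exact asymptotic effect of a narrow abstention band of half-width $\varepsilon$. The $T^{-2}$ decay of incentive power stops after order $\varepsilon^{-1/2}$ reviews, at a level of order $\varepsilon$, and long-run accuracy rises.

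## 1 Introduction

Review forms seldom have only two boxes. A referee can ask for a revision, a credit officer can mark a file as borderline, and an auditor can decline to give an opinion. These options tell the next reader how firmly a judgment is held. This paper shows that they also affect whether the person who started the file can be paid on how it ends.

The starting point is the washout theorem of Ye (2026). An analyst's hidden effort improves a first report. Each reviewer then sees the latest recommendation and a bounded private signal, and recommends one of two actions. In a symmetric environment where the first report can be overturned, the effect of effort on final accuracy vanishes. With a regular signal density it falls like $T^{-2}$ in the number of reviews, so any wage cap eventually makes outcome pay ineffective.

We keep this architecture and vary the reporting scale. There are three results.

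The first is a lower bound. It allows any prior, any finite scale, and any atomless log-likelihood ratio whose support is a bounded interval. Suppose no grade has exactly the width of that interval. If reviewers ever use three different grades, the incentive power of the outcome stays bounded away from zero at all horizons. Washout survives only when review is entirely uninformative, or when it uses two adjacent grades whose beliefs converge to their copying frontiers.

The second result measures what a small third option preserves. In the setting of Ye's $T^{-2}$ result, let reviewers abstain when their posterior log-odds lie within $\varepsilon$ of zero. As $\varepsilon\to0$, uniformly in $T$, incentive power is multiplied by

$$
(1+o(1))\left(\frac{\tau}{\sin\min\{\tau,\pi/2\}}\right)^2,\qquad \tau=\nu T\sqrt\varepsilon,
$$

for an explicit constant $\nu$. The worst-horizon bonus is therefore of order $1/\varepsilon$, although only an $O(\sqrt\varepsilon)$ fraction of files ever receives an abstention.

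The third result shows that the exception on width is real. On a four-grade scale with exactly that width, there are signals and an analyst for which all four grades remain in use and effort is erased.

Section 2 discusses earlier work, and Section 3 gives an example. Section 4 sets out the model. Sections 5–7 present the three results, Section 8 discusses their scope, and Section 9 concludes. The main proofs are in the appendices.

## 2 Related literature

The model, the measure of incentive power, and the binary benchmark come from Ye (2026). References are to the July version. The December revision replaces the chain with a single manager.

Learning from one predecessor has a long history in statistics (Cover, 1969; Papastavrou and Athans, 1992; Drakopoulos, Ozdaglar and Tsitsiklis, 2013). Çelen and Kariv (2004) show that binary actions in such a chain can keep switching forever. Closest to our environment, Dia (2009) studies myopic agents with three-valued messages and finds that bounded signals still prevent complete learning. Lee (1993) studies rich action sets when the whole history is observed. These papers ask whether actions settle or reveal the state. Our question is whether the last action, conditional on the state, still depends on the first.

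Several tools are borrowed. Lemma 5.1 applies the improvement principle (Banerjee and Fudenberg, 2004; Acemoglu, Dahleh, Lobel and Ozdaglar, 2011) one cutoff at a time. The beliefs at which reviewers ignore their signals are the cascade sets of Smith and Sørensen (2000). Section 6 involves the slow passage past a vanished fixed point familiar from Pomeau and Manneville (1980). The overshooting in Section 7 is related to the failure of posterior monotonicity discussed by Smith, Sørensen and Tian (2021).

## 3 A simple example: the cost of changing a recommendation

Let $\theta\in\{-1,+1\}$ be uniform, and let the first report be correct with probability $\alpha_H$ in each state. Signals are sign symmetric and atomless. A reviewer who follows her own signal is correct with probability $q$. She earns one for a correct recommendation, zero for an incorrect one, and $b\in(1/2,q)$ for abstaining.

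**Proposition 3.1.** *Over the infinite chain,*

$$
(q-b)\,\mathbb E[\#\text{abstentions}]+(2b-1)\,\mathbb E[\#\text{direct reversals}]\le 1-\alpha_H .
$$

*Proof.* Expected payoff rises from one date to the next by the reviewer's expected gain over copying. After an abstention, the public belief is one half, so she gains at least $q-b$. When she reverses a recommendation, her posterior on the new one is at least $b$, so she gains at least $2b-1$. All other gains are nonnegative. Expected payoff starts at $\alpha_H$ and never exceeds one. ∎

Without abstention, a late reviewer reverses only when she is almost indifferent. Each reversal adds almost nothing to accuracy, so infinitely many can occur, and they eventually erase the first report. With abstention, a nearly indifferent reviewer reveals her doubt, and her successor makes a discrete improvement. Only finitely many such improvements fit under the bound on payoffs.

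For general scales this argument is not enough. Reviewers may switch forever between adjacent grades, and a wide grade may carry a belief at which the successor gains nothing.

## 4 Model and contractible records

### 4.1 Effort and graded review

The state is $\theta\in\{-1,+1\}$, with $\mathbb P(\theta=+1)=p\in(0,1)$. The analyst privately chooses effort $e\in\{H,L\}$, and high effort costs an extra $\kappa>0$. In each state, her report $a_0\in\{-1,+1\}$ is correct with probability $\alpha_e$, where $1/2<\alpha_L<\alpha_H<1$. Put $\Delta_0=\alpha_H-\alpha_L$.

Reviewer $t\ge1$ knows her date. She sees $a_{t-1}$ and a private log-likelihood ratio $\ell_t$. Given $\theta$, these signals are i.i.d. and independent of the analyst's effort and report.

**Assumption 4.1.** The law of $\ell_t$ is atomless, and its support is a bounded interval $[\underline\ell,\bar\ell]$ with $\underline\ell<0<\bar\ell$.

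A *scale* is a list of cutoffs $c_1<\dots<c_{n-1}$, with $n\ge2$. Set $c_0=-\infty$ and $c_n=\infty$. A reviewer reports grade $j$ when her posterior log-odds lie in $(c_{j-1},c_j]$. Optimal choice from any finite menu of actions with distinct payoff vectors takes this form. A grade is *critical* if

$$
c_j-c_{j-1}=\bar\ell-\underline\ell .
$$

Reviewers expect high effort, and their rules stay fixed after a secret deviation. Unmarked probabilities refer to high effort, and $\mathbb P_\theta$ conditions on the state. Write $\pi_t=\mathbb P(\theta=+1\mid a_t)$ for the public belief and $s_t$ for its log-odds. Let $\Lambda(x)=e^x/(1+e^x)$.

### 4.2 The outcome record

Let $D_T$ be the total-variation distance between the laws of $(\theta,a_T)$ under the two efforts. A wage in $[0,\bar w]$ on this record can implement high effort if and only if $\bar wD_T\ge\kappa$ (Ye, 2026, Proposition 5.1). Effort is *washed out* if $\inf_{T\ge1}D_T=0$.

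Run two copies $a_t^+,a_t^-$ of the chain from the two initial reports, using the same signals. Public beliefs increase with the grade, so $a_t^+\ge a_t^-$. Once the copies meet, they stay together. Conditioning on the state and the initial report gives

$$
D_T=\Delta_0\sum_\theta\mathbb P(\theta)\,\mathrm{TV}_\theta(a_T^+,a_T^-),
$$

where $\mathrm{TV}_\theta$ is the distance between the two laws in state $\theta$. Moreover,

$$
\frac{\mathbb P_\theta(a_T^+\ne a_T^-)}{n-1}\le \mathrm{TV}_\theta(a_T^+,a_T^-)\le\mathbb P_\theta(a_T^+\ne a_T^-).\tag{4.1}
$$

The upper bound is the coupling inequality. The lower bound holds because $\mathbb P_\theta(a_T^+\ne a_T^-)\le\mathbb E_\theta[a_T^+-a_T^-]\le(n-1)\mathrm{TV}_\theta$. Thus washout is equivalent to $D_T\to0$, and to the copies meeting almost surely in both states.

### 4.3 The binary benchmark

Sections 6 and 7 use the assumptions of Ye's rate theorem.

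**Assumption 4.2.** The prior is $p=1/2$, and signals are sign symmetric. In state $+1$, the signal has distribution function $H$ and density $h$. This density is continuous and positive on $[-\bar\ell,\bar\ell]$, and continuously differentiable near the endpoints.

Then $h(-z)=e^{-z}h(z)$. Write $\bar r=\Lambda(\bar\ell)$ and $q=1-H(0)$.

We use the following facts from Ye (2026, Corollary 6.5 and Propositions 7.1 and D.2). Suppose the only cutoff is zero and the first report is *contestable*, meaning $\alpha_H<\bar r$. Then accuracy $r_t$ increases strictly to $\bar r$. With $m_t=\log[r_t/(1-r_t)]$,

$$
t(\bar r-r_t)\to\frac{2\bar r^2(1-\bar r)}{h(\bar\ell)},\qquad
D_T=\Delta_0\Pi_T,\qquad
\Pi_T=\prod_{t<T}[H(m_t)-H(-m_t)]=\Theta(T^{-2}).\tag{4.2}
$$

## 5 Which scales permit washout

This section uses only Assumption 4.1. A grade is *used* if it has positive probability at some date $t\ge1$. A cutoff is *live* if there are used grades on both sides of it. A signal can determine the side of cutoff $c$ exactly when the public log-odds lie in

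$$
I_c=(c-\bar\ell,\;c-\underline\ell).
$$

The endpoints of $I_c$ are the *copying frontiers* of $c$.

**Lemma 5.1 (Improvement at each cutoff).** *For every cutoff $c$, the quantity $U_t(c)=\mathbb E(\pi_t-\Lambda(c))^+$ is nondecreasing. Moreover:*

1. *$\sum_t\mathbb P(s_t\in C)<\infty$ for every compact $C\subset I_c$.*
2. *Once both sides of $c$ have been used, their probabilities remain bounded away from zero.*

Say that $x$ *separates* two numbers if exactly one of them exceeds $x$. A belief $x$ is a *barrier* if $\mathbb P(\pi_t>x)$ is eventually bounded away from zero and one, and

$$
\sum_t\mathbb P(x\text{ separates }\pi_t,\pi_{t+1})<\infty .
$$

**Lemma 5.2 (Barriers preserve effort).** *If a barrier exists, then $\inf_TD_T>0$.*

Each file eventually stays on one side of a barrier. The lemma shows that the initial report has a strictly positive effect on which side that is.

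**Lemma 5.3 (Noncritical grades supply barriers).** *If both cutoffs of an intermediate grade are live and the grade is not critical, then a barrier exists.*

A narrow grade works as abstention did in Section 3. In a wide grade, a file enters near one edge, and it can leave by the other only if the grade's public belief is near that other edge. Pooling files with such different beliefs destroys information. The proof shows that the total amount destroyed is finite.

**Theorem 5.4 (Washout requires at most two grades).** *Under Assumption 4.1, take any prior and any finite scale with no critical grade. If effort is washed out, then one of the following holds.*

- *(a) Only one grade is used.*
- *(b) Only two grades are used. They are adjacent, and their public log-odds converge to the two copying frontiers of the cutoff between them.*

*In particular, if three or more grades are used, then $\inf_TD_T>0$. The finite wage cap $\kappa/\inf_TD_T$ then suffices to implement high effort at every horizon.*

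Case (a) is prior dominance, and case (b) occurs in Ye's benchmark. Both are excluded if two cutoffs lie strictly between the first reviewer's lowest and highest possible posterior log-odds, a condition that can be checked from primitives.

By Lemma 5.1, two used grades must asymptotically carry beliefs at least as extreme as their copying frontiers. Case (b) therefore says that washout requires the least informative limit such a chain can have.

## 6 A narrow abstention band

We now quantify the lower bound near the binary benchmark. Consider a scale that is symmetric about zero, with outermost cutoffs $\pm\varepsilon$. Label its two outer grades $\pm1$, and call every other report an abstention. The example of Section 3 has $b=\Lambda(\varepsilon)$. Define

$$
\nu=\frac{h(\bar\ell)\sqrt{2q-1}}{\bar r},\qquad
\Phi(\tau)=\left(\frac{\tau}{\sin\min\{\tau,\pi/2\}}\right)^2 .
$$

**Theorem 6.1 (The value of abstention).** *Suppose Assumption 4.2 holds and $\alpha_H<\bar r$. Then $C_0=\lim_TT^2\Pi_T$ exists in $(0,\infty)$. As $\varepsilon\downarrow0$, uniformly over $T\ge1$ and over finite symmetric scales with outermost cutoffs $\pm\varepsilon$,*

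$$
D_T=(1+o(1))\,\Delta_0\Pi_T\,\Phi(\nu T\sqrt\varepsilon).\tag{6.1}
$$

*The effect of effort on $\mathbb P(a_T=\theta)$ satisfies the same formula. Consequently,*

$$
\inf_TD_T=(1+o(1))\,\Delta_0C_0\nu^2\varepsilon .\tag{6.2}
$$

*The expected number of abstentions in the infinite chain is $O(\sqrt\varepsilon)$. For each sufficiently small $\varepsilon$,*

$$
\liminf_T\mathbb P(a_T=\theta)\ge\Lambda(\bar\ell+\varepsilon)>\bar r .
$$

At short horizons the band makes no difference. Washout then slows, and to leading order it stops at date $\pi/(2\nu\sqrt\varepsilon)$. A bonus of $(1+o(1))\kappa/(\Delta_0C_0\nu^2\varepsilon)$ for a correct final recommendation works at every horizon. No contract on the outcome record does so with an asymptotically smaller cap, and subdividing the band does not help.

In Ye's numerical example, $\bar\ell=1.2$, $h(\bar\ell)\approx0.527$ and $q\approx0.632$, so $\nu\approx0.352$. With $\varepsilon=0.01$, reviewers abstain only within about a quarter of a percentage point of even odds. The leading-order stopping date is then about 45.

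## 7 The critical width

**Theorem 7.1 (Washout with four grades).** *For every $\bar\ell>0$, there are a density satisfying Assumption 4.2 and an accuracy $\alpha_H>\bar r$ with the following property. On the scale with cutoffs $-2\bar\ell,0,2\bar\ell$, all four grades eventually have probabilities bounded away from zero, and $D_T\to0$.*

A critical grade has just one public belief at which reviewers copy it for certain. In the example, each inner grade's belief oscillates around that point. At one date, files can leave it for the neighboring outer grade. At the next, they can leave it for the opposite inner grade. Both probabilities are of order $1/t$, so files keep traveling across the whole scale.

Since $\alpha_H>\bar r$, binary reviewers would copy this analyst forever, giving $D_T=\Delta_0$. Refining the scale here turns full accountability into complete washout.

## 8 Discussion

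**Design.** Theorem 6.1 gives a margin on which long-run accuracy and outcome accountability improve together. It requires no longer archive. The principal still pays only on whether the last recommendation is correct, and the gain comes from what reviewers tell one another.

**Scope.** The lower bound in Theorem 5.4 depends on the environment, and (6.2) shows that it must. The theorem gives necessary conditions for washout. It does not identify every two-grade or critical environment in which washout occurs. Throughout, the state is binary, signals are bounded, and reviewers see one predecessor and share one scale.

## 9 Conclusion

Within the class of signals studied here, the washout theorem does not extend to chains that use three or more grades, except at a critical grade width. In the symmetric benchmark, even a narrow abstention band replaces an unbounded outcome bonus with a bounded one. An organization's choice of reporting scale is therefore part of its incentive design.

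## Appendix A. Proofs for Section 5

If $Y$ is a conditional expectation of $X$, then $\mathbb E(Y-x)^+=\mathbb E[X-x;\,Y>x]$. Hence

$$
\mathbb E(X-x)^+-\mathbb E(Y-x)^+=\mathbb E\big[|X-x|;\ x\text{ separates }X,Y\big].\tag{A.1}
$$

**Proof of Lemma 5.1.** Let $\mu_{t+1}=\Lambda(s_t+\ell_{t+1})$ be the reviewer's posterior. Both $\pi_t$ and $\pi_{t+1}$ are conditional expectations of it. Since $\mu_{t+1}$ and $\pi_{t+1}$ lie in the same grade, $\Lambda(c)$ never separates them. Two applications of (A.1) give

$$
U_{t+1}(c)-U_t(c)=\mathbb E\big[|\mu_{t+1}-\Lambda(c)|;\ \Lambda(c)\text{ separates }\pi_t,\pi_{t+1}\big].\tag{A.2}
$$

These increments are nonnegative and sum to at most one.

Suppose $s_t\in[c-\bar\ell+\eta,\,c-\underline\ell-\eta]$. A signal within $\eta/2$ of the appropriate endpoint takes the posterior log-odds across $c$ by at least $\eta/2$. Such signals have probability bounded below. This proves part 1.

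The quantity $\mathbb E(\Lambda(c)-\pi_t)^+$ differs from $U_t(c)$ by a constant, so it is also nondecreasing. Each of these two quantities becomes positive when its side is used, because ties have probability zero. Each is a lower bound on the probability of that side. This proves part 2. ∎

We record one consequence. If only one grade occurs at date 1, then $\pi_1=p$. This lies between the two initial beliefs, so the same grade occurs forever. Otherwise, part 2 shows that at least two grades occur at every date.

**Proof of Lemma 5.2.** First, public log-odds are uniformly bounded. Take a bounded interval containing both values of $s_0$ and all the sets $I_c+[\underline\ell,\bar\ell]$, and suppose it contains $s_t$. The log-odds given $(a_t,a_{t+1})$ equal $s_t$ unless $s_t$ lies in some $I_c$. In either case they lie in the interval. Averaging beliefs shows that $s_{t+1}$ does too.

Let $x$ be a barrier, and let $E$ be the event that $\pi_t>x$ for all large $t$. By Borel–Cantelli, $\mathbf 1\{\pi_t>x\}\to\mathbf 1_E$ almost surely. Since public log-odds are bounded, both sides of $x$ eventually have probability bounded below in state $+1$. Thus $0<\mathbb P_+(E)<1$.

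Define $g_t(a)=\mathbb P_+(E\mid a_t=a)$ on the support of $a_t$. The coupling shows that $g_t$ is nondecreasing. It is nonconstant for all large $t$. Otherwise $E$ would be independent of $a_t$ along a subsequence, forcing $\mathbb P_+(E)=\mathbb P_+(E)^2$.

Suppose $g_{t+1}$ is nonconstant. Then it increases strictly across some cutoff $c$ that has date-$(t+1)$ reports on both sides. Let $s'<s''$ be the smallest and largest values of $s_t$. They are distinct by the observation before this proof. Since both sides of $c$ occur,

$$
s'+\underline\ell<c<s''+\bar\ell .
$$

With positive probability, therefore, a common signal satisfies $s'+\ell<c<s''+\ell$. By monotonicity, $g_t$ is strictly larger at $s''$ than at $s'$.

Backward induction gives $g_0(+1)>g_0(-1)$. So the two copies have positive probability of never meeting in state $+1$, and (4.1) completes the proof. ∎

**Proof of Lemma 5.3.** Let the grade be $G$, with cutoffs $c<c'$. By Lemma 5.1, both sides of every $x\in[\Lambda(c),\Lambda(c')]$ eventually have probability bounded below. It remains to find such an $x$ with summable crossing probabilities. All sums below start at $t=1$.

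*Narrow grade.* Suppose $c'-c<\bar\ell-\underline\ell$. Then $[c,c']$ is covered by compact subsets of $I_c$ and $I_{c'}$, so $\sum_t\mathbb P(a_t=G)<\infty$. An upward crossing of $c$ either ends in $G$ or has $\mu_{t+1}>\Lambda(c')$. The latter probabilities are summable by (A.2). Upward and downward crossings alternate, so $\Lambda(c)$ is a barrier.

*Wide grade.* Suppose $c'-c>\bar\ell-\underline\ell$. The interval

$$
J=[\Lambda(c-\underline\ell),\,\Lambda(c'-\bar\ell)]
$$

has positive length and is disjoint from $\Lambda(I_{c_j})$ for every $j$. Divide it into five consecutive closed intervals $J_1,\dots,J_5$ of equal length $d$. Let $J^\circ$ consist of the points of $J$ at distance at least $d/2$ from its endpoints. Introduce the intermediate belief

$$
\tilde\pi_t=\mathbb P(\theta=+1\mid a_t,a_{t+1}).
$$

*Step 1: the move from $\pi_t$ to $\tilde\pi_t$.* Choose $0<\eta<\min\{\bar\ell,-\underline\ell\}$ so that, in both states, signals within $\eta$ of the endpoints have total probability less than $d/2$. Let $B_t$ be the event that $s_t\in[c_j-\bar\ell+\eta,\,c_j-\underline\ell-\eta]$ for some $j$. Lemma 5.1 gives $\sum_t\mathbb P(B_t)<\infty$.

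Outside $B_t$, changing grade requires a signal within $\eta$ of an endpoint. There are two possibilities.

- The reviewer crosses a cutoff $c_j$. Her posterior log-odds are then within $\eta$ of $c_j$. So both $\pi_t$ and $\tilde\pi_t$ lie in the interval $\Lambda(I_{c_j})$, which is disjoint from $J$.
- She repeats the grade. This has conditional probability above $1-d/2$, so $|\tilde\pi_t-\pi_t|<d/2$. If $\pi_t\in J$, repetition is certain and $\tilde\pi_t=\pi_t$.

Thus, outside $B_t$, no point of $J^\circ$ separates $\pi_t$ and $\tilde\pi_t$.

*Step 2: long moves from $\tilde\pi_t$ to $\pi_{t+1}$.* Both public beliefs are conditional expectations of $\tilde\pi_t$. For $x\in J^\circ$, Step 1 and (A.1) give

$$
\mathbb E\big[|\tilde\pi_t-x|;\ x\text{ separates }\tilde\pi_t,\pi_{t+1}\big]
\le\mathbb P(B_t)+\mathbb E(\pi_t-x)^+-\mathbb E(\pi_{t+1}-x)^+ .
$$

The left side is therefore summable. Let $z_t$ be the probability that the segment between $\tilde\pi_t$ and $\pi_{t+1}$ contains one of $J_1,\dots,J_5$. Applying the bound at their five midpoints gives $\sum_tz_t<\infty$.

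*Step 3: all moves from $\tilde\pi_t$ to $\pi_{t+1}$.* Put

$$
y_t=\int_{J_3}\mathbb P(x\text{ separates }\tilde\pi_t,\pi_{t+1})\,dx .
$$

Only the event $\{a_{t+1}=G\}$ contributes. If the date-$(t+1)$ belief of $G$ is outside $J_2\cup J_3\cup J_4$, every contributing segment contains $J_2$ or $J_4$. Hence $y_t\le z_t$.

Otherwise, let $e_t=\mathbb P(a_t\ne G,\,a_{t+1}=G)$. Outside $B_t$, such an arrival has $\tilde\pi_t\notin J$, so its segment contains $J_1$ or $J_5$. Thus $e_t\le\mathbb P(B_t)+z_t$. The difference $\tilde\pi_t-\pi_{t+1}$ has mean zero on $\{a_{t+1}=G\}$ and is constant on $\{a_t=a_{t+1}=G\}$. It follows that

$$
y_t\le\mathbb E\big[|\tilde\pi_t-\pi_{t+1}|;\ a_{t+1}=G\big]\le2e_t .
$$

Therefore $\sum_ty_t<\infty$. By Tonelli's theorem, some $x\in J_3$ separates $\tilde\pi_t$ and $\pi_{t+1}$ with summable probabilities. Together with Step 1, this makes $x$ a barrier. ∎

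**Proof of Theorem 5.4.** Suppose effort is washed out. Every cutoff between two live cutoffs is live. Lemmas 5.2 and 5.3 therefore allow at most one live cutoff. If there is none, (a) holds.

Otherwise, only the two grades adjacent to the live cutoff $c$ are used. Let their public beliefs be $v_t<u_t$, and put $v^*=\Lambda(c-\bar\ell)$ and $u^*=\Lambda(c-\underline\ell)$. Both grades have probability bounded below, so Lemma 5.1 gives

$$
\limsup v_t\le v^*,\qquad\liminf u_t\ge u^*.\tag{A.3}
$$

By atomlessness, $\mathbb P(a_{t+1}\ne a_t)\to0$. Consequently $u_{t+1}-u_t\to0$.

Upward switches are possible exactly when $v_t>v^*$, and downward switches exactly when $u_t<u^*$. Since $\Lambda(c)$ is not a barrier, each inequality holds infinitely often. At every date at least one holds, since otherwise all later reviewers copy. There are thus infinitely many dates with $v_t>v^*$ and $u_{t+1}<u^*$. Along these dates, $(u_t,v_t)\to(u^*,v^*)$. Both grades retain positive probability in this limit, so $v^*<p<u^*$.

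Finally,

$$
U_t(c)=\frac{(p-v_t)(u_t-\Lambda(c))}{u_t-v_t}
$$

converges by monotonicity. On $\{u\ge u^*,\,v\le v^*\}$, the right side is strictly increasing in $u$ and strictly decreasing in $v$. By (A.3), the only limit point is $(u^*,v^*)$. This is (b). ∎

## Appendix B. Proofs for Section 6

In this appendix and the next, write $L=\bar\ell$ and $h_L=h(L)$, and set

$$
\phi(x)=1-H(L-x),\qquad\psi(x)=H(x-L),\qquad\chi(x)=\phi(x)-e^{L-x}\psi(x).
$$

All three vanish for $x\le0$. As $x\downarrow0$,

$$
\phi(x)=h_Lx+O(x^2),\qquad\psi(x)=e^{-L}h_Lx+O(x^2),
$$

$$
\chi(x)=\int_0^x(1-e^{z-x})h(L-z)\,dz=\tfrac12h_Lx^2+O(x^3).
$$

**Proof of Theorem 6.1.** By symmetry, we may condition on $\theta=+1$. Constants depend only on $h$ and $\alpha_H$, and $\varepsilon$ is small.

*Step 1: recursions.* Let $P_t,Z_t,N_t$ be the probabilities of a correct outer report, an abstention, and an incorrect outer report. Treat $a_0$ as an outer report. Since $h$ is bounded, $Z_t=O(\varepsilon)$. Define

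$$
d_t=L-\log(P_t/N_t),\qquad\delta_t=\bar r-P_t-Z_t/2 .
$$

The quantity $P_t-e^\varepsilon N_t$ is a positive multiple of $U_t(\varepsilon)$, so it is nondecreasing. Hence $P_t$ and $\log(P_t/N_t)$ are bounded away from zero. For small $|\delta_t|$,

$$
d_t=\frac{\delta_t}{\bar r(1-\bar r)}+O(\delta_t^2+\varepsilon).
$$

An incorrect outer report is abandoned with probability $\phi(d_t+\varepsilon)$ and reversed with probability $\phi(d_t-\varepsilon)$. For a correct report, replace $\phi$ by $\psi$. After an abstention, the next report is correct with probability $q+O(\varepsilon)$. With $\Psi_t=N_t\phi-P_t\psi$, it follows that

$$
\delta_t-\delta_{t+1}=\tfrac12[\Psi_t(d_t+\varepsilon)+\Psi_t(d_t-\varepsilon)]+(q-\tfrac12)Z_t+O(\varepsilon^2),\tag{B.1}
$$

$$
Z_{t+1}=N_t[\phi(d_t+\varepsilon)-\phi(d_t-\varepsilon)]+P_t[\psi(d_t+\varepsilon)-\psi(d_t-\varepsilon)]+O(\varepsilon Z_t).\tag{B.2}
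$$

The last term in (B.2) is nonnegative.

Let $X_t$ be the probability that the coupled copies occupy opposite outer grades. Let $Y_t$ be the probability that they differ in any other way. Opposite outer grades both persist with probability

$$
\lambda_t=1-\phi(d_t+\varepsilon)-\psi(d_t+\varepsilon),
$$

which is bounded away from zero. We have

$$
\lambda_tX_t\le X_{t+1}\le\lambda_tX_t+Y_t,\qquad Y_{t+1}=O(\varepsilon)(X_t+Y_t).
$$

Since $Y_0=0$, induction gives

$$
Y_t=O(\varepsilon)X_t,\qquad X_{t+1}/X_t=\lambda_t+O(\varepsilon).\tag{B.3}
$$

Both $D_T$ and the effect of effort on $\mathbb P(a_T=\theta)$ lie between $\Delta_0X_T$ and $\Delta_0(X_T+Y_T)$. It suffices to estimate $X_T$.

*Step 2: approach to the frontier.* Fix $C_1\ge1$ so that $\delta_t>C_1\varepsilon$ implies $d_t>\varepsilon$. Let $t_1$ be the first date with $\delta_t\le C_1\varepsilon$.

Fix a large date $t_0$. At every fixed date, $\delta_t\to\bar r-r_t$ and $X_t\to\Pi_t$ as $\varepsilon\to0$. Thus $t_1>t_0$, and $\delta_{t_0-1}$ and $\delta_{t_0}$ are small. Below, $o(1)$ denotes errors that vanish, uniformly in the date and scale, when first $\varepsilon\to0$ and then $t_0\to\infty$.

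Set

$$
K=\frac{h_L}{2\bar r^2(1-\bar r)},\qquad\beta=2(2q-1)(1-\bar r)h_L,\qquad v_t=K\delta_t^2+\beta\varepsilon .
$$

Note that $K\beta=\nu^2$.

Consider $t_0\le t<t_1$, and suppose inductively that $\delta_{t-1}$ and $\delta_t$ are small. Since $\Psi_t'(z)=N_th(L-z)(1-e^{z-d_t})$ for $0<z<2L$,

$$
\Psi_t(d_t\pm\varepsilon)=N_t\chi(d_t)+O(\varepsilon^2)=K\delta_t^2+O(\delta_t^3+\varepsilon\delta_t).
$$

Equation (B.1) at date $t-1$ gives $\delta_{t-1}-\delta_t=O(\delta_{t-1}^2+\varepsilon)$, so $\delta_{t-1}=O(\delta_t)$. Equation (B.2) then gives $Z_t=4(1-\bar r)h_L\varepsilon\,(1+O(\delta_t))$. Substituting in (B.1),

$$
\delta_t-\delta_{t+1}=v_t\,(1+O(\delta_t)).\tag{B.4}
$$

Thus $\delta_t$ decreases, which closes the induction. It also follows that $t_1$ is finite and $|\delta_{t_1}|=O(\varepsilon)$.

*Step 3: an approximate invariant.* For $t_0\le t<t_1$, equations (B.3) and (B.4) give

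$$
\frac{X_{t+1}}{X_t}=1-2K\delta_t+O(v_t),\qquad
\frac{v_{t+1}}{v_t}=1-2K\delta_t+O(v_t).
$$

So $\log(X_t/v_t)$ changes by $O(\delta_t-\delta_{t+1})$ at each step, and by $O(\delta_{t_0})$ in total.

The same calculation with $\varepsilon=0$ shows that $\Pi_t/[K(\bar r-r_t)^2]$ has a positive finite limit. Since $Kt(\bar r-r_t)\to1$ by (4.2), the constant $C_0$ exists and that limit is $KC_0$. Therefore

$$
X_t=(1+o(1))KC_0v_t,\qquad t_0\le t\le t_1.\tag{B.5}
$$

Define $\vartheta_t\in(0,\pi)$ by $\cot\vartheta_t=\delta_t\sqrt{K/(\beta\varepsilon)}$. Then $v_t=\beta\varepsilon/\sin^2\vartheta_t$. By (B.4),

$$
\vartheta_{t+1}-\vartheta_t=\int_{\delta_{t+1}}^{\delta_t}\frac{\nu\sqrt\varepsilon}{Kz^2+\beta\varepsilon}\,dz=\nu\sqrt\varepsilon\,(1+O(\delta_t)).
$$

Equation (4.2) gives $\vartheta_{t_0}=(1+o(1))\nu t_0\sqrt\varepsilon$. Hence $\vartheta_t=(1+o(1))\nu t\sqrt\varepsilon$ throughout this phase. Also $\vartheta_{t_1}=\pi/2+O(\sqrt\varepsilon)$, so $t_1=(1+o(1))\pi/(2\nu\sqrt\varepsilon)$. Now (B.5) becomes

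$$
X_t=(1+o(1))\frac{C_0\nu^2\varepsilon}{\sin^2\min\{\nu t\sqrt\varepsilon,\pi/2\}}.\tag{B.6}
$$

*Step 4: dates after $t_1$.* We have $P_t-e^\varepsilon N_t=2\bar r-1-2\delta_t+O(\varepsilon)$. Its monotonicity implies that $\delta_t$ and $d_t$ are at most a constant times $\varepsilon$ for all $t\ge t_1$.

Given $T>t_1$, let $u$ be the last date in $[t_1,T)$ with $d_u>-\varepsilon$, or let $u=t_1$ if there is none. Then $|\delta_u|=O(\varepsilon)$, and only $O(\varepsilon)$ mass changes grade at the next step. From $u+1$ to $T$, no file leaves an outer grade, so $\delta$ changes by at most $Z_{u+1}=O(\varepsilon)$. Thus $|\delta_T|=O(\varepsilon)$. The total increase of $U_t(\varepsilon)$ after $t_1$ is therefore $O(\varepsilon)$.

After an abstention, a signal above $L/2$ crosses the top cutoff by at least $L/4$. By (A.2), each increment of $U_t(\varepsilon)$ is at least a constant times $Z_t$. Hence $\sum_{t\ge t_1}Z_t=O(\varepsilon)$.

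For $t\ge t_1$, the upper bound on $d_t$ and (B.2) give

$$
1-\lambda_t=O\big((d_t+\varepsilon)^+\big)=O\big(\min\{(d_t+\varepsilon)^+,2\varepsilon\}\big)=O(Z_{t+1}).
$$

Consequently,

$$
(1-O(\varepsilon))X_{t_1}\le X_T\le X_{t_1}+Y_{t_1}.
$$

This extends (B.6) to all $t\ge t_0$.

*Step 5: conclusions.* Equation (B.6) and $T^2\Pi_T\to C_0$ give (6.1) for $T\ge t_0$. Convergence at fixed dates covers $T<t_0$. Taking the infimum gives (6.2).

The expected number of abstentions is $O(\varepsilon t_1)+O(\varepsilon)=O(\sqrt\varepsilon)$. For fixed $\varepsilon$, we have $Z_t\to0$, and Lemma 5.1 gives $\liminf\log(P_t/N_t)\ge L+\varepsilon$. This proves the accuracy claim. ∎

## Appendix C. Proofs for Section 7

**Proof of Theorem 7.1.** Put $k=e^{-L}$. Choose a smooth positive $h$ on $[0,L]$ with

$$
\int_0^L(1+e^{-z})h(z)\,dz=1,\qquad A:=(1-k)h_L=\tfrac54,
$$

and extend it by $h(-z)=e^{-z}h(z)$. Step 3 will modify it away from the endpoints. We take $\alpha_H=\Lambda(2L+\omega)$ for a small $\omega\ne0$.

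*Step 1: coordinates.* Call the inner grades *weak* and the outer grades *strong*. Let $W,W'$ be the probabilities of a weak report with the correct and incorrect sign. Define $V,V'$ likewise for strong reports. The log-odds in favor of a report's sign are

$$
\log(W/W')=L+x,\qquad\log(V/V')=3L-y .
$$

For $|x|,|y|<L$, the possible moves have the following probabilities.

| Move | If the sign is correct | If it is incorrect |
|---|---|---|
| Weak to strong | $\phi(x)$ | $\psi(x)$ |
| Strong to weak | $\psi(y)$ | $\phi(y)$ |
| Weak to opposite weak | $\psi(-x)$ | $\phi(-x)$ |

Set $\tilde V=e^{2L}V'$ and $\rho=W+V$, and define

$$
\xi=W-e^LW'=W(1-e^{-x}),\qquad\eta=\tilde V-kV=\tilde V(1-e^{-y}).
$$

Let $\Gamma=\xi+\eta$ and $M=\max\{|\xi|,|\eta|\}$. The four masses are affine functions of $(\xi,\eta,\rho)$. At the point $z^*=(0,0,\Lambda(2L))$, they are all positive and $W=\tilde V=e^LW'$.

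Near $z^*$, the table gives the following, with right sides evaluated at date $t$:

$$
\xi_{t+1}=\xi-A\xi^++A\eta^++O(M^2),\qquad
\eta_{t+1}=\eta-A\eta^++A\xi^++O(M^2),\tag{C.1}
$$

$$
\Gamma_{t+1}=\Gamma-(1+k)\big[W\chi(x)+\tilde V\chi(y)-e^LW'\chi(-x)\big],\qquad
\rho_{t+1}=\rho+W'\chi(-x).\tag{C.2}
$$

*Step 2: local dynamics.* Consider the cone $\{\Gamma>0,\ M\le\frac32\Gamma\}$, sufficiently near $z^*$. Equation (C.1) gives

$$
M_{t+1}\le\Gamma_t+\tfrac14M_t+O(M_t^2)\le\tfrac32\Gamma_{t+1},
$$

so the next point is also in the cone. Any negative coordinate has magnitude at most $M/3$. Thus (C.2) gives

$$
\Gamma_t-\Gamma_{t+1}=\Theta(\Gamma_t^2),\qquad|\rho_{t+1}-\rho_t|=O(\Gamma_t-\Gamma_{t+1}).
$$

A path that starts in the cone close enough to $z^*$ therefore remains in the cone and in any prescribed neighborhood of $z^*$. It satisfies $\Gamma_t=\Theta(1/t)$.

If one of $\xi_t,\eta_t$ is nonpositive, the other equals $M_t$. By (C.1), that coordinate becomes $-M_t/4+O(M_t^2)$ at the next date. From then on, $\xi$ and $\eta$ have opposite, alternating signs, and both have magnitude $\Theta(1/t)$.

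We need a condition that forces this alternation. Put $\zeta=\xi-\eta$. While both coordinates are positive, the table gives

$$
\zeta_{t+1}=\zeta-R(\xi,W)+R(\eta,\tilde V),
$$

where $R(\xi,W)=(1-k)W[\phi(x)+e^{L-x}\psi(x)]$ and $x=-\log(1-\xi/W)$. The partial derivatives of $R$ are $2A+O(\xi)$ and $O(\xi)$. The definitions also give

$$
\zeta=(1-k)(W-\tilde V)+k\big[\rho-e^{2L}(1-\rho)\big].
$$

Until sign changes become possible, $\rho=\alpha_H$, so the last term is $O(|\omega|)$. By the mean value theorem,

$$
\zeta_{t+1}=-\tfrac32\zeta_t+O(\Gamma_t)(|\zeta_t|+|\omega|).
$$

If $|\zeta_t|\ge|\omega|>0$ sufficiently near $z^*$, then $|\zeta|$ grows by a factor of at least $4/3$ per step while both coordinates remain positive. Positivity requires $|\zeta|<\Gamma$, so alternation must begin.

*Step 3: entering the cone.* At $\omega=0$, the first reviewer starts exactly at an outer cutoff. Measured relative to that cutoff, the chain is the binary benchmark with accuracy $r_1=q$. Write $r_t$ for the accuracies of that benchmark chain and $m_t$ for their log-odds. Then $x_t=y_t=L-m_t\downarrow0$. No report changes sign, $\zeta_t=0$, and the path converges to $z^*$ within the interior of the cone.

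For small $\omega$ and up to any fixed date, no report changes sign either. Let $P_t$ be the probability of a strong report given a correct sign, and $Q_t$ that of a weak report given an incorrect sign. The log-odds of the strong and weak grades relative to $2L$ are

$$
u_t=\omega+\log\frac{P_t}{1-Q_t},\qquad v_t=\omega+\log\frac{1-P_t}{Q_t},
$$

and

$$
P_{t+1}=P_t[1-H(-u_t)]+(1-P_t)[1-H(-v_t)].
$$

Symmetry gives $Q_t(\omega)=P_t(-\omega)$. With $E_t=P_t'(0)$, differentiation yields

$$
E_{t+1}=[H(m_t)-H(-m_t)]E_t+2(1-r_t)h(m_t)\sigma_t,\qquad
\sigma_t=1-\frac{2r_t-1}{r_t(1-r_t)}E_t.\tag{C.3}
$$

Infinitely many $\sigma_t$ are nonzero. Otherwise (C.3) and (4.2) would give $E_t\to0$, and hence $\sigma_t\to1$. Also, after substituting for $\sigma_t$, the coefficient of $E_t$ in (C.3) tends to $1-2A\ne0$.

Choose $t_0\ge2$ such that $\sigma_{t_0}\ne0$ and all later coefficients are nonzero. Choose $t_2>t_0$ so late that Step 2 applies near the unperturbed date-$t_2$ point, with $|x|,|y|<L-m_{t_0+1}$ from then on.

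Now add a thin continuous spike to $h$ at $m_{t_0}$. Make small corrections within $(m_{t_0-1},m_{t_0+1})$ so that the integrals of $h(z)$ and $e^{-z}h(z)$ on each side of $m_{t_0}$ are unchanged. Extend the change by $h(-z)=e^{-z}h(z)$. By making the spike thin enough, we can make $h(m_{t_0})$ arbitrarily large while preserving Assumption 4.2.

This leaves every $H(\pm m_t)$ unchanged, and hence also the path at $\omega=0$. It does not alter the local dynamics of Step 2. By (C.3), however, $E_{t_2}$ is a nonconstant affine function of $h(m_{t_0})$. The derivative $\zeta_{t_2}'(0)$ is in turn affine in $E_{t_2}$, with slope $-2(1-k)\Lambda(2L)$. We can therefore arrange $|\zeta_{t_2}'(0)|>1$.

For all sufficiently small $\omega\ne0$, the date-$t_2$ point is then in the cone, with $\xi,\eta>0$ and $|\zeta|\ge|\omega|$. By Step 2, the path stays near $z^*$ and eventually alternates forever. In particular, all four grades have probability bounded below.

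*Step 4: washout.* Late dates alternate between type I, with $x<0<y$, and type II, with $y<0<x$. Both magnitudes are $\Theta(1/t)$. There are thus constants $0<c<C$ with the following properties.

- A signal with $|\ell|<L-C/t$ changes no grade.
- At a type I date, a signal above $L-c/t$ raises each negative grade by one step and leaves positive grades unchanged.
- At a type II date, such a signal sends the weak positive grade to the strong positive grade, and leaves the latter unchanged.

Two high signals at type I dates followed by one at a type II date, with no other moves, send every grade to the strong positive grade.

In a block of dates $[T,2T)$, there are order $T^3$ placements of this pattern. Requiring $|\ell|<L-C/t$ at all other dates makes the corresponding events disjoint. In either state, each has probability at least a constant times $T^{-3}$. So the copies meet during each late dyadic block with conditional probability bounded below. They meet almost surely, and (4.1) gives $D_T\to0$. ∎
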